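# Robust Remanufacturing Limits Can Reverse Exponentially Often under a Failure Surcharge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider how the optimal time to remanufacture responds to growing ambiguity about transition probabilities. Zhu, Xiang, Zhao and Shi (2021) showed that more ambiguity postpones remanufacturing, provided that the remanufacturing cost is constant and a certain self-transition is absent. We show that the second hypothesis can be dropped and the first cannot. Suppose a failed unit costs an arbitrarily small fraction more to remanufacture. Then the optimal control limit can reverse exponentially many times, in the number of conditions, as the Kullback–Leibler radius grows. One construction works inside any prescribed interval of radii, using extremely small probabilities. Another has polynomial bit size, at radii linear in the number of conditions. Interval ambiguity sets behave differently. If their endpoints are affine in the radius and their worst-case matrices have increasing failure rate, the number of policy changes is at most quasi-polynomial.

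## 1 Introduction

A planner who schedules remanufacturing from limited data must decide how much to distrust the estimated deterioration law. In a robust Markov decision process (RMDP), this choice is the radius of an ambiguity set. The right radius is seldom known, so it is useful to know how the plan moves with it. If the control limit is monotone in the radius, two radii that give the same limit settle every radius between them.

Zhu et al. (2021, Theorem 5) prove such a result for a unit that can be operated, remanufactured or scrapped. Enlarging the ambiguity set cannot lower the remanufacturing limit, provided that the condition just below the limit has no worst-case self-transition. Their theorem covers both Kullback–Leibler (KL) sets and interval sets.

Their model charges the same remanufacturing cost in every condition, although their case for early remanufacturing rests partly on the higher cost of treating worn-out units. We therefore ask what remains of the theorem when only the worst condition carries a surcharge. This paper makes three contributions.

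- With no surcharge, we remove the self-transition hypothesis and all stochastic-order hypotheses. Each state changes its action at most once as ambiguity grows (Theorem 1).
- With an arbitrarily small relative surcharge, we construct KL instances with $O(n)$ conditions whose control limit moves back and forth $2^n$ times (Theorem 2, the main result). They satisfy the other standing assumptions of Zhu et al. and their self-transition hypothesis. The number of changes is always at most exponential in a polynomial of the model's dimensions (Theorem 3).
- For interval sets with affine endpoints and worst-case matrices of increasing failure rate, we prove a quasi-polynomial upper bound. It is polynomial when the number of useful lives is fixed (Theorem 4).

Section 2 reviews related work and Section 3 gives the model. Section 4 states the results, Section 5 works through a small instance, and Section 6 concludes. Proofs are in the Appendix.

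## 2 Literature Review

Two lines of work bear on our question.

### 2.1 Remanufacturing and Maintenance Planning

The closest work is Zhu et al. (2021), whose model and notation we use. Theorem numbers refer to its arXiv version. Failure surcharges are standard in maintenance. For example, Kurt and Kharoufeh (2010) include one in a model with limited imperfect repairs and known transitions. Kim (2016) studies robust control of a partially observed failing system. Shahri Majarshin et al. (2025) study robust replacement with KL and likelihood sets.

Our Theorem 1 applies the classical one-step look-ahead argument for monotone stopping problems (Chow et al., 1971). We include it to show where monotonicity ends.

### 2.2 Sequential Decisions That Depend on a Parameter

The dynamic programming theory of rectangular RMDPs is due to Iyengar (2005) and Nilim and El Ghaoui (2005). Marthe et al. (2025) compute the points at which an optimal policy changes with an entropic risk parameter.

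Exponentially long solution paths are known for the Lasso (Mairal and Yu, 2012) and for support vector machines (Gärtner et al., 2012). Those paths visit exponentially many active sets. In our instances just two adjacent control-limit policies alternate, and the complexity comes from the adversary. We know of no earlier superpolynomial lower bound on the movements of a control limit in the ambiguity radius.

We borrow two ideas. Our lower bounds use repeated folding of an interval (Telgarsky, 2016) and the fact that a weighted sum of folds approximates a parabola (Yarotsky, 2017). The new task is to carry this out with KL worst cases while keeping rewards and nominal transitions monotone. Our interval bound adapts the halving argument of Gusfield (1980) for parametric shortest paths, where the quasi-polynomial order is attained (Carstensen, 1983).

## 3 Robust Remanufacturing Planning with a Failure Surcharge

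A state $(s,k)$ consists of a condition $s\in\{0,\dots,S\}$, with $S\ge1$, and the number $k\ge0$ of completed remanufacturings. We call $k$ the *life*. Larger conditions are worse, and $S$ is failure. The actions are to wait (0), remanufacture (1) and scrap (2).

Fix a discount factor $\beta\in(0,1)$, a cost $c_r\ge0$, a salvage value $c_s\ge0$ and a surcharge $\gamma\ge0$. The robust value is the unique bounded solution of $V(s,k)=\max_a w(s,k;a)$, where

$$
w(s,k;a)=\begin{cases}
r(s,k)+\beta\min_{p\in\mathcal U_{sk}}\sum_{j}p_jV(j,k), & a=0,\\
-c_r-\gamma\mathbf 1\{s=S\}+\beta V(0,k+1), & a=1,\\
c_s, & a=2.
\end{cases}
\tag{1}
$$

Each $\mathcal U_{sk}$ is a nonempty compact set of distributions on $\{s,\dots,S\}$. The model of Zhu et al. is the case $\gamma=0$. We break ties in favor of scrapping and then of remanufacturing, so the optimal policy is well defined. Our lower bounds do not depend on ties.

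A transition matrix has *increasing failure rate* (IFR) if its rows are stochastically non-decreasing. We keep the following assumptions of Zhu et al.

**Assumption 1.** The nominal matrices $\hat P_k=[\hat p(j|s,k)]$ are upper triangular and IFR, and each row is stochastically non-decreasing in $k$.

**Assumption 2.** The reward $r(s,k)$ is non-increasing in $s$ and $k$, and $r(S,0)<(1-\beta)c_s$.

For $L\ge1$, an instance has *at most $L$ useful lives* if $r(0,L)\le(1-\beta)c_s$. In that case $V(s,k)=c_s$ for all $k\ge L$.

### 3.1 Ambiguity Sets

Let $D(p\|q)=\sum_jp_j\log(p_j/q_j)$, and let $\mathrm{kl}(a,q)$ be this divergence for Bernoulli laws with means $a$ and $q$. The **KL model** with radius $\theta$ uses

$$
\mathcal U_{sk}=\{p: D(p\,\|\,\hat p(\cdot|s,k))\le\theta\}.
$$

The **interval model** gives each probability a lower and an upper bound. We take these bounds to be affine in $\theta$, over an interval of radii on which the sets are nonempty. Each set has a stochastically largest element. To obtain it, start from the lower bounds, truncated at zero, and assign the remaining mass to the worst conditions first. These elements form a matrix $P_k^*(\theta)$. For the interval model we assume that every $P_k^*(\theta)$ is IFR, as in the conclusion of Corollary 2 of Zhu et al.

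## 4 Sensitivity of the Optimal Robust Policy

The surcharge preserves the control-limit structure.

**Proposition 1.** *In both models, for every $\gamma\ge0$ and every radius $\theta$, the value $V(s,k)$ is non-increasing in $s$. There is a limit $\zeta_\theta(k)\le S$ such that the optimal policy waits exactly when $s<\zeta_\theta(k)$.*

*Proof.* See Appendix A.1.

The *number of policy changes* is the supremum of all $N$ for which there are radii $\theta_0<\dots<\theta_N$ with different optimal policies at consecutive radii.

### 4.1 Constant Remanufacturing Cost

**Theorem 1.** *Let $\gamma=0$ and let Assumption 2 hold. Take arbitrary ambiguity sets $\mathcal U_{sk}\subseteq\mathcal U'_{sk}$ as in (1). A state that waits or scraps under $\mathcal U$ takes the same action under $\mathcal U'$. Hence, along any increasing family of sets, control limits are non-decreasing and each state changes its action at most once.*

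*Proof.* See Appendix A.2.

Neither Assumption 1 nor a restriction on self-transitions is needed. With at most $L$ useful lives, there are at most $(S+1)L$ policy changes.

### 4.2 A Failure Surcharge with KL Ambiguity Sets

Call an instance of the KL model *$(n,\varepsilon)$-alternating* if it has the following properties.

1. Assumptions 1 and 2 hold, and there are at most two useful lives.
2. All lives have the same nominal matrix, and no condition other than $S$ has a self-transition.
3. The surcharge satisfies $0<\gamma\le\varepsilon c_r$.
4. There are radii $\theta_0<\dots<\theta_{2^n}$ at which the optimal policy remanufactures in life 0 and scraps in life 1, and along which $\zeta_\theta(0)$ alternates between $S-2$ and $S-1$.

**Theorem 2.** *Fix $\beta\in(0,1)$ and $\varepsilon>0$, and let $n\ge1$.*

*(a) For every nonempty open interval $I\subset(0,\infty)$, there is an $(n,\varepsilon)$-alternating instance with $3n+13$ conditions and all $\theta_j\in I$.*

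*(b) If $\beta$ and $\varepsilon$ are rational, there is an $(n,\varepsilon)$-alternating instance with $4n+14$ conditions in which every probability, reward and cost is a rational number with $O(n)$ bits. Its radii $\theta_j$ are $\Theta(n)$.*

*Proof.* See Appendix A.3.

The mechanism is as follows. When a row has several very unlikely bad successors, the adversary spends almost its whole budget on one of them. Its choice depends on the successors' values, so the row computes a maximum of linear functions.

A few such rows fold an interval in two. After $n$ folds, the value of a remanufactured unit is an affine function of a worst-case probability plus a rapidly oscillating remainder. The expected surcharge cancels the affine part, so the remainder decides the action.

Part (a) makes no claim about bit size. In both parts the two alternating policies are very close in value. Like the sensitivity theorem of Zhu et al., Theorem 2 concerns exact optimality.

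The next result limits how much further such examples can go.

**Theorem 3.** *In the KL model with at most $L$ useful lives, the number of policy changes is at most $2^{O(S^4L^2)}$.*

*Proof.* See Appendix A.4.

### 4.3 A Failure Surcharge with Interval Ambiguity Sets

In the interval model, the same distribution is worst for every non-increasing value function. This rules out the mechanism above.

**Theorem 4.** *Consider the interval model with affine bounds, IFR matrices $P_k^*(\theta)$ and at most $L$ useful lives. For every $\gamma\ge0$, the number of policy changes is at most $\big((S+1)L\big)^{O(1+\log L)}$.*

*Proof.* See Appendix A.5.

With two useful lives, the largest number of changes is therefore at most polynomial in $S$ for these interval sets and at least exponential in $S$ for KL sets.

## 5 Numerical Illustration

Reversals already occur with moderate data. Take $S=7$, $\beta=1/2$, $c_r=300$, $\gamma=30$ and $c_s=0$. In lives 0 and 1, the rewards are

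$$
(448,\ 432,\ 432,\ 432,\ 32,\ 32,\ -1,\ -1).
$$

In later lives they are all $-1$. The transitions $0\to\{1,2\}$, $1\to\{3,4\}$ and $5\to\{6,7\}$ are nominally fair coin flips. The others are deterministic: $2\to4$, $3\to5$, $4\to5$, $6\to7$ and $7\to7$.

Let $\omega\le1/2$ be the worst-case probability of the better outcome of a flip. Backward substitution gives $V(0,1)=676+100\omega^2$. Remanufacturing a working unit in life 0 is therefore worth $R=38+50\omega^2$. Conditions 0 to 4 wait, and conditions 6 and 7 remanufacture. At condition 5, the advantage of waiting is

$$
32+\tfrac12\big(R-30(1-\omega)\big)-R=-(5\omega-1)(5\omega-2).
$$

As ambiguity grows, the limit moves from 5 to 6 and back to 5. The changes occur at KL radii of about $0.020$ and $0.193$, or at interval half-widths $0.1$ and $0.3$. Thus monotonicity fails in both models.

## 6 Conclusion and Future Work

With a constant cost, more ambiguity never brings remanufacturing forward. This conclusion does not survive an arbitrarily small relative failure surcharge. Under KL ambiguity the control limit can then reverse exponentially often, even though it exists at every radius.

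We do not know whether the two parts of Theorem 2 can be combined, giving instances of polynomial bit size at a fixed radius. It also remains open whether the interval bound can be made polynomial in the number of lives.

## Appendix

### A.1 Proof of Proposition 1

We follow the argument of Zhu et al. For non-increasing $f$, the quantity $\min_{p\in\mathcal U_{sk}}\sum_jp_jf(j)$ is non-increasing in $s$. In the interval model this holds because $P_k^*(\theta)$ attains the minimum and is IFR. In the KL model it follows from Assumption 1, directly if $\theta=0$ and otherwise through the dual formula (Iyengar, 2005)

$$
\min_{p\in\mathcal U_{sk}}\sum_jp_jf(j)=\sup_{\mu>0}\Big\{-\mu\log\sum_j\hat p(j|s,k)e^{-f(j)/\mu}-\mu\theta\Big\}.
$$

The values of actions 1 and 2 are non-increasing in $s$. Value iteration therefore shows that $V(s,k)$ and $w(s,k;0)$ are non-increasing in $s$.

Actions 1 and 2 have constant values on $s<S$, so the waiting conditions below $S$ form an initial segment. Waiting is not optimal at $S$, since

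$$
w(S,k;0)<(1-\beta)c_s+\beta V(S,k)\le V(S,k).\qquad∎
$$

### A.2 Proof of Theorem 1

Put $R_k=\beta V(0,k+1)-c_r$ and $W_k=\max\{R_k,c_s\}$, so that $V(\cdot,k)\ge W_k$. If $r(s,k)>(1-\beta)W_k$, then $w(s,k;0)>W_k$.

Otherwise, let $M=\max_{j\ge s}V(j,k)$. Rewards are non-increasing and conditions cannot improve, so

$$
M\le\max\{W_k,\ (1-\beta)W_k+\beta M\}.
$$

This gives $M\le W_k$, so the policy does not wait at $(s,k)$.

Hence the policy waits exactly when $r(s,k)>(1-\beta)\max\{R_k,c_s\}$. It scraps exactly when $R_k\le c_s$ and $r(s,k)\le(1-\beta)c_s$. Both conditions are preserved when $R_k$ decreases. Enlarging the sets can only lower the Bellman operator, and hence $V$ and $R_k$. ∎

### A.3 Proof of Theorem 2

We first analyze rows with rare transitions. We then reduce the theorem to approximating a parabola with an oscillating error, and give two such approximations.

Consider a row with successors $0,\dots,J$, where $J\le3$, and nominal probabilities $q_0,\dots,q_J$. For losses $z_0=0$ and $z_1,\dots,z_J\ge0$, put

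$$
M(z)=\max\Big\{\sum_jp_jz_j: D(p\|q)\le\theta\Big\}.
$$

If successor $j$ has value $v-z_j$, the worst-case expected value is $v-M(z)$.

**Lemma A.1.**

*(a) Fix $\Lambda>0$ and let $q_j=e^{-\Lambda/\alpha_j}$ for $j\ge1$. As $\theta\to\Lambda$ and all $\alpha_j\downarrow0$, we have $M(z)=(1+o(1))\max_j\alpha_jz_j$, uniformly in $z$.*

*(b) Fix $\alpha_1,\dots,\alpha_J\in(0,1)$. Let $\Lambda$ be large and $|\theta-\Lambda|\le e^{-\Lambda/2}$. For $j\ge1$, suppose that $q_j<\alpha_j$, $|\mathrm{kl}(\alpha_j,q_j)-\Lambda|\le e^{-\Lambda}$ and $z_j\in[1,8]$. If $\alpha_iz_i$ exceeds every other $\alpha_jz_j$ by at least $1/128$, then*

$$
M(z)=\alpha_iz_i+O(e^{-\Lambda/1024}).
$$

*The constant depends only on the $\alpha_j$.*

*Proof.* (a) With $H$ denoting entropy,

$$
D(p\|q)=\Lambda\sum_{j\ge1}p_j/\alpha_j+p_0\log(1/q_0)-H(p).
$$

Since $H(p)\le\log4$, every feasible $p$ has $p_j=O(\alpha_j)$ for $j\ge1$. Thus $H(p)=o(1)$ and $\sum_{j\ge1}p_j/\alpha_j\le1+o(1)$, which gives the upper bound.

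For the lower bound, fix $\delta\in(0,1)$. Put mass $(1-\delta)\alpha_j$ on $j$ and the rest on $0$. The divergence tends to $(1-\delta)\Lambda$, so this distribution is eventually feasible.

(b) The hypotheses give $\log q_j=-\Lambda/\alpha_j+O(1)$. The distribution with mass $\alpha_i$ on $i$ and the rest on $0$ has divergence at most $\theta+O(e^{-\Lambda/2})$. By convexity, it becomes feasible after mixing in $q$ with weight $O(e^{-\Lambda/2})$. This gives the lower bound.

For the upper bound, choose $\nu$ so that $q_ie^{\nu z_i}/Z=\alpha_i$, where $Z=1-q_i+q_ie^{\nu z_i}$. Then

$$
\nu=\frac{\Lambda}{\alpha_iz_i}+O(1),\qquad Z\ge1,\qquad \mathrm{kl}(\alpha_i,q_i)=\nu\alpha_iz_i-\log Z.
$$

For $j\ne0,i$,

$$
q_je^{\nu z_j}=\exp\Big(-\frac\Lambda{\alpha_j}\Big(1-\frac{\alpha_jz_j}{\alpha_iz_i}\Big)+O(1)\Big)=O(e^{-\Lambda/1024}).
$$

The Gibbs inequality $\nu\sum_jp_jz_j\le D(p\|q)+\log\sum_jq_je^{\nu z_j}$ now gives

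$$
\nu M(z)\le\theta+\log Z+O(e^{-\Lambda/1024})=\nu\alpha_iz_i+O(e^{-\Lambda/1024}).
$$

Since $\nu\ge1$ for large $\Lambda$, the claim follows. ∎

**Coins.** Fix $\Lambda>0$. The row $\mathrm{coin}(u,u')$ moves to $u'$ with probability $e^{-\Lambda}$ and to $u$ otherwise. Let $\omega(\theta)$ be the smallest probability of $u$ in its KL ball. On $[0,\Lambda]$, this function decreases continuously and strictly from $1-e^{-\Lambda}$ to $0$.

Given $0<\eta<1-e^{-\Lambda}$, we parametrize radii by $x\in[0,1]$ through

$$
\omega=\eta x,\qquad \theta=\mathrm{kl}(\eta x,\,1-e^{-\Lambda}).
\tag{A.1}
$$

The radius is strictly decreasing in $x$. Below, "const" means a quantity independent of $x$.

**Cores.** A *core* is a sequence of ordered layers of conditions, ending with a layer $(t,t')$. Every row of an earlier layer is supported on the next layer. Within a layer, rows are stochastically non-decreasing and rewards are non-increasing.

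The *core value* $U$ is the robust value of waiting until the reward at $t$ or $t'$ has been collected, with nothing received afterwards. We specify rewards by their drops between consecutive conditions of a layer, with reward zero at the last. Adding a constant to all rewards in one layer changes values only by constants.

**Lemma A.2.** *Suppose a condition $s^\circ$ in the first layer of a core has*

$$
U(s^\circ)=\mathrm{const}+\kappa x-x^2+\varphi(x),\qquad\kappa>0.
$$

*Then adding eight conditions yields an instance with properties 1–3 of Section 4.2 and the following behavior. Whenever $0<|\varphi(x)|\le1/2$, the policy remanufactures in life 0 and scraps in life 1. Its limit in life 0 is $S-1$ if $\varphi(x)<0$, and $S-2$ if $\varphi(x)>0$.*

*Proof.* Put the layers $(0)$, $(h_1,h_1')$, $(h_2,h_2')$ before the core. Put the layers $(S-2)$, $(S-1,S)$ after it. Number all conditions in this order, and use the following new rows in every life.

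| Condition | Row |
|---|---|
| $0$ | $\mathrm{coin}(h_1,h_1')$ |
| $h_1$ | $\mathrm{coin}(h_2,h_2')$ |
| $h_1'$ | to $h_2'$ |
| $h_2,\ h_2'$ | to $s^\circ$ |
| $t,\ t'$ | to $S-2$ |
| $S-2$ | $\mathrm{coin}(S-1,S)$ |
| $S-1,\ S$ | to $S$ |

Rows are ordered within each layer, and rows from different layers have ordered supports. The matrix is therefore IFR. It is upper triangular, and only $S$ has a self-transition.

Set $c_s=0$ and $\gamma=(1-\beta)\beta^3\kappa/\eta$. All rewards in lives $k\ge2$ are $-1$. Lives 0 and 1 share rewards $r(s)$, with

$$
r(S-1)=r(S)=-1,\quad r(S-2)=\gamma+1,\quad r(h_1)=r(h_1'),\quad r(h_2)-r(h_2')=\beta/\eta^2.
$$

Working backwards from $S-2$, shift each earlier layer so that its last condition earns one more than the first condition of the next layer. Assumption 2 then holds. We may also raise $r(0)$ freely.

*Life 1.* For any $c_r\ge0$ we have $V(\cdot,2)=0$. So life 1 waits at $s\le S-2$ and scraps at $S-1$ and $S$. In particular, $V(s^\circ,1)=U(s^\circ)+\mathrm{const}$. Also $V(h_1,1)-V(h_1',1)=\beta^2\omega/\eta^2$. Hence

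$$
V(0,1)=\mathrm{const}+\beta^3V(s^\circ,1)+\beta^3\omega^2/\eta^2=v_0+\beta^3\big(\kappa x+\varphi(x)\big)
$$

for a constant $v_0$. Define

$$
R_0=\gamma+\frac1{1-\beta},\qquad c_r=\beta v_0-R_0.
$$

Raising $r(0)$ raises $v_0$ by the same amount, so we can ensure $c_r\ge\gamma/\varepsilon$.

*Life 0.* Let $|\varphi(x)|\le1/2$. Remanufacturing at $s<S$ is worth

$$
R=R_0+\beta^4\big(\kappa x+\varphi(x)\big)>\gamma.
$$

Thus $S-1$ and $S$ remanufacture, with values $R$ and $R-\gamma$. At $S-2$, the advantage of waiting is

$$
\gamma+1-\beta\gamma(1-\eta x)-(1-\beta)R=-(1-\beta)\beta^4\varphi(x).
\tag{A.2}
$$

Equation (A.2) also shows that $(1-\beta)R<\gamma+2$. Every $s<S-2$ has reward at least $\gamma+2$, and all its successors have value at least $R$. So every such $s$ waits, and the sign of (A.2) determines the limit. ∎

**Proof of part (a).** Choose $\Lambda\in I$ and a large number $m$, and set

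$$
\eta=1/m,\qquad d_i=2^{-i},\qquad\lambda_i=(2\beta/m)^{i-n}.
$$

All limits below are for $m\to\infty$ with $n$ fixed, uniformly in $x\in[0,1]$. The radii (A.1) tend to $\Lambda$, so they eventually lie in $I$.

The core has layers $(o_i,a_i,b_i)$ for $i=n,\dots,0$, followed by $(t,t')$. For $i\ge1$, the rows are as follows.

- Condition $o_i$ moves to $o_{i-1}$.
- Condition $a_i$ moves to $a_{i-1}$ with probability $e^{-\Lambda m/2}$, to $b_{i-1}$ with probability $e^{-\Lambda m^2/2}$, and otherwise to $o_{i-1}$.
- Condition $b_i$ moves to $b_{i-1}$ with probability $e^{-\Lambda m}$, and otherwise to $a_{i-1}$.

For large $m$ these rows are well defined and stochastically ordered. The reward drops in layer $i\ge1$ are $0$ and $m\lambda_id_i^2$.

In layer 0, both $o_0$ and $a_0$ use $\mathrm{coin}(t,t')$, and $b_0$ moves to $t'$. The drops are $2\lambda_0$ and $(m-2)\lambda_0$. The drop from $t$ to $t'$ is $2m^2\lambda_0/\beta$.

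Define $u_i$ and $v_i$ by

$$
U(o_i)-U(a_i)=\lambda_iu_i,\qquad U(o_i)-U(b_i)=m\lambda_iv_i.
$$

Then $u_0=2$ and $v_0=1+2x$. We show by induction that $u_i$ and $v_i$ converge to functions with values in $[1,3]$. In particular, the losses used below are nonnegative for large $m$.

Apply Lemma A.1(a) to $a_i$ with weights $(2/m,2/m^2)$, and to $b_i$ with weight $1/m$. Since $\beta\lambda_{i-1}=m\lambda_i/2$, we get

$$
u_i=\max\{u_{i-1},v_{i-1}\}+o(1),
$$

$$
v_i=d_i^2+\frac12\Big(u_{i-1}+\frac{1+o(1)}m\,(mv_{i-1}-u_{i-1})\Big)=d_i^2+\frac{u_{i-1}+v_{i-1}}2+o(1).
$$

Let $y_i=\mathrm{dist}(x,2d_i\mathbb Z)$, $A_i=y_i^2$ and $B_i=(d_i-y_i)^2$. From $y_i=\min\{y_{i-1},d_{i-1}-y_{i-1}\}$ we obtain

$$
A_i=\min\{A_{i-1},B_{i-1}\},\qquad B_i=\tfrac12(A_{i-1}+B_{i-1})-d_i^2.
$$

Comparing the two recursions and their initial values completes the induction:

$$
u_i=2+x^2-A_i+o(1),\qquad v_i=2+x^2-B_i+o(1).
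$$

The path from $o_n$ to $o_0$ is deterministic. So $U(o_n)=\mathrm{const}+\kappa x$ exactly, with $\kappa=2m\lambda_0\beta^n>0$. Lemma A.2 therefore applies to $s^\circ=a_n$ with

$$
\varphi(x)=A_n(x)-d_n^2/2+o(1).
$$

At the points $x=jd_n$, $j=0,\dots,2^n$, the function $A_n$ alternates between $0$ and $d_n^2$. For large $m$, the values of $\varphi$ at these points alternate in sign and have magnitude below $1/2$. The instance has $3(n+1)+2+8=3n+13$ conditions. ∎

**Proof of part (b).** This core evaluates every maximum away from ties, so Lemma A.1(b) gives exponentially small errors. Let $N=Cn$, where $C$ is a large absolute integer constant, and set

$$
\Lambda=N\log2,\qquad\eta=2^{-N},\qquad\delta=e^{-\Lambda/1024},\qquad\lambda_i=28\,\beta^{i-n}64^{-i}.
$$

The radii (A.1) satisfy $|\theta-\Lambda|=O(\Lambda e^{-\Lambda})\le e^{-\Lambda/2}$.

Take $(\alpha_1,\alpha_2,\alpha_3)=(3/4,\,1/4,\,1/8)$, and choose dyadic $q_j$ as in Lemma A.1(b). The exact root of $\mathrm{kl}(\alpha_j,q)=\Lambda$ below $\alpha_j$ is $e^{-O(N)}$. Relative precision $e^{-O(N)}$ suffices, so each $q_j$ needs $O(N)$ bits.

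The core has layers $(o_i,a_i,b_i,c_i)$ for $i=n,\dots,0$, followed by $(t,t')$. For $i\ge1$, the rows are as follows.

- Conditions $o_i$ and $a_i$ move to $c_{i-1}$ with probability $q_3$, and otherwise to $o_{i-1}$.
- Conditions $b_i$ and $c_i$ move to $a_{i-1},b_{i-1},c_{i-1}$ with probabilities $q_1,q_2,q_3$, and otherwise to $o_{i-1}$.

These rows are stochastically ordered. The reward drops in layer $i\ge1$ are $\lambda_i$, $0$ and $29\lambda_i/8$.

In layer 0, conditions $o_0,a_0$ use $\mathrm{coin}(t,t')$, and $b_0,c_0$ move to $t'$. The drops are $\lambda_0$, $\lambda_0$ and $29\lambda_0/8$. The drop from $t$ to $t'$ is $2\lambda_0/(\beta\eta)$.

Define $\tilde y_i$ by $U(a_i)-U(b_i)=\lambda_i(2+\tilde y_i)$, so that $\tilde y_0=2x-1$. Two conditions with the same row differ in value only by their rewards. Hence the losses of $a_i,b_i,c_i$ relative to $o_i$ are exactly $\lambda_iz$, where

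$$
z=\big(1,\ 3+\tilde y_i,\ \tfrac{53}8+\tilde y_i\big),\qquad
(\alpha_jz_j)_{j=1}^3=\tfrac18\big(6,\ 6+2\tilde y_i,\ 6+\tfrac58+\tilde y_i\big).
$$

Suppose $11/16\le|\tilde y_i|\le17/16$. Then $z\in[1,8]^3$. The larger of the first two products exceeds the other by $|\tilde y_i|/4$. It exceeds the third by $(|\tilde y_i|-5/8)/8\ge1/128$. Lemma A.1(b) therefore applies to both rows of layer $i+1$. Using $\beta\lambda_i=64\lambda_{i+1}$, it gives

$$
\tilde y_{i+1}=8|\tilde y_i|-7+O(\delta),
\tag{A.3}
$$

$$
U(o_{i+1})=\mathrm{const}+\beta U(o_i)-\beta\lambda_i\big(\tilde y_i/8+O(\delta)\big).
\tag{A.4}
$$

The constants in the error terms are absolute.

Now let $y_0=2x-1$ and $y_{i+1}=8|y_i|-7$. This map sends each of $[-1,-3/4]$ and $[3/4,1]$ affinely onto $[-1,1]$. So the set

$$
X=\{x\in[0,1]: 3/4\le|y_i|\le1\text{ for all }i<n\}
$$

consists of $2^n$ disjoint closed intervals. On each of them, $y_n$ equals $1$ at one endpoint and $-1$ at the other.

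For $x\in X$ and large $C$, induction using (A.3) gives $|\tilde y_i-y_i|=O(8^i\delta)\le1/16$. Thus (A.3) and (A.4) hold for all $i<n$. Since $U(o_0)=\mathrm{const}+2\lambda_0x$, summing (A.4) yields

$$
U(o_n)=\mathrm{const}+56x-\frac72\sum_{i=0}^{n-1}64^{-i}y_i+O(\delta).
$$

Put $Q_i=64^{-i}(y_i+7)^2$. Because $(y_{i+1}+7)^2=64y_i^2$, we have

$$
Q_i-Q_{i+1}=64^{-i}(14y_i+49).
$$

The sum therefore telescopes. Using $Q_0=4(x+3)^2$, we obtain

$$
U(o_n)=\mathrm{const}+50x-x^2+\varphi(x),\qquad
\varphi(x)=\frac{(y_n+7)^2-50}{4\cdot64^n}+O(\delta)\quad(x\in X).
$$

At the two endpoints of each interval of $X$, the main term of $\varphi$ takes the two values $\pm\frac72\,64^{-n}$. For large $C$ the error is at most $64^{-n}$. So $\varphi$ changes sign at least $2^n$ times along these endpoints, and Lemma A.2 applies with $s^\circ=o_n$ and $\kappa=50$.

The instance has $4(n+1)+2+8=4n+14$ conditions, and its probabilities are dyadic with $O(n)$ bits. For fixed rational $\beta$ and $\varepsilon$, the reward drops, layer shifts and additive constants above have magnitude $2^{O(n)}$ and a common denominator with $O(n)$ bits. The same holds for $\gamma$, $c_r$ and a sufficient increase in $r(0)$. ∎

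### A.4 Proof of Theorem 3

We use Khovanskii's bound (Khovanskii, 1991; see also Gabrielov and Vorobjov, 2004). For fixed $d$, the common real zero set of finitely many polynomials of degree at most $d$ in $u_1,\dots,u_N,e^{u_1},\dots,e^{u_N}$ has at most $2^{O(N^2)}$ connected components.

Fix a row $\hat p$, values $V_j$ and $\theta>0$. A number $m$ equals the inner minimum in (1) exactly when one of the following holds.

1. There are $\nu>0$ and $b$ such that, with $t_j=b-\nu V_j$,
$$
\sum_j\hat p_je^{t_j}=1,\qquad\sum_j\hat p_je^{t_j}t_j=\theta,\qquad\sum_j\hat p_je^{t_j}V_j=m.
$$
2. We have $V_j\ge m$ on the support of $\hat p$, with equality on a nonempty subset $J$ of that support, and $\theta\ge-\log\hat p(J)$.

Indeed, as $\nu$ grows, the divergence of the tilted distribution runs continuously from $0$ towards $-\log\hat p(J^*)$. Here $J^*$ is the set of minimizers of $V$ on the support. A tilted distribution with divergence $\theta$ is optimal by the Gibbs inequality. If $\theta\ge-\log\hat p(J^*)$, conditioning on $J^*$ is feasible and optimal.

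For each state with $k<L$, fix an action and one of these cases, including $J$. There are $2^{O(S^2L)}$ choices. For each choice, the Bellman equations and the tie-breaking rule form a system of $O(S^2L)$ equations and inequalities. They have bounded degree in $O(S^2L)$ unknowns, including $\theta$, and their exponentials.

Replace each $f\ge0$ by $f=u^2$ and each $f>0$ by $fu^2=1$, with a new unknown $u$ each time. The solution set then has $2^{O(S^4L^2)}$ components. Each projects onto an interval of radii on which the optimal policy is constant, and together these intervals cover $(0,\infty)$. The radius $0$ adds at most one change. ∎

### A.5 Proof of Theorem 4

Write $d=S+1$. In a row of $P_k^*(\theta)$, the probability of the conditions $j\ge i$ is

$$
\min\Big\{\sum_{j\ge i}\bar p_j,\ 1-\sum_{j<i}\max\{\underline p_j,0\}\Big\},
$$

where $\underline p_j$ and $\bar p_j$ are the bounds. So the range of radii splits into $(dL)^{O(1)}$ intervals on which all $P_k^*$ with $k<L$ are affine. It suffices to treat one such interval.

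*One life.* Replace $V(0,k+1)$ by a free number $v$. The proof of Proposition 1 applies to the resulting one-life problem. Its value is the optimal value under $P_k^*(\theta)$, and is attained by one of at most $4d$ rules. A rule specifies a control limit, a stopping action below $S$ and a stopping action at $S$.

By Cramer's rule, the value of a rule at any condition has the form

$$
\frac{a(\theta)+b(\theta)v}{\Delta_k(\theta)},\qquad\Delta_k=\prod_s\big(1-\beta p^*(s|s,k)\big)>0.
$$

Here $a$ and $b$ are polynomials of degree at most $d$, and $b\ge0$. Thus the optimal value $F_k(\theta,v)$ at condition 0 is a maximum of at most $4d$ non-decreasing lines in $v$.

*Blocks of lives.* Consider the composition of the maps $F_k(\theta,\cdot)$ over $m$ consecutive lives. We partition the radii into cells, each a point or an interval, with the following property. On each cell, the composition is the maximum of a fixed list of at most $4dm$ non-decreasing lines. These lines have common denominator $\prod_k\Delta_k$ and numerators of degree at most $dm$ in $\theta$.

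Let $T(m)$ bound the number of cells needed for blocks of at most $m$ lives. Then $T(1)=1$.

Split a block into two halves and refine their partitions. This gives at most $2T(\lceil m/2\rceil)$ cells. Slopes are nonnegative, so on each cell the composition is a maximum of at most $(4dm)^2$ lines, with numerators $a_i+b_iv$. Subdivide at the roots of all nonzero polynomials among

$$
a_i-a_j,\qquad b_i-b_j,\qquad(a_i-a_j)(b_i-b_l)-(a_i-a_l)(b_i-b_j).
$$

This creates $(dm)^{O(1)}$ cells from each old one. The signs of these polynomials determine the order of the slopes, of parallel lines, and of the crossings along each line. Hence they determine which lines form pieces of the upper envelope.

A composition of non-decreasing convex piecewise linear maps has at most as many pieces as the two maps together. So on each new cell we can keep at most $4dm$ lines. Therefore

$$
T(m)\le(dm)^{O(1)}\,T(\lceil m/2\rceil),\qquad\text{and so}\qquad T(L)\le(dL)^{O(1+\log L)}.
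$$

*The policy.* Refine the partitions for all blocks $k,\dots,L-1$, and put $v=V(0,L)=c_s$. On each cell, every $V(s,k)$ and every $w(s,k;1)$ is a maximum of $(dL)^{O(1)}$ rational functions of degree $O(dL)$. Subdivide once more so that the order of all these functions and $c_s$ is fixed. This multiplies the number of cells by $(dL)^{O(1)}$.

The policy scraps when $V(s,k)=c_s$. Otherwise it remanufactures when $V(s,k)=w(s,k;1)$, and waits in the remaining case. It is therefore constant on each cell. ∎
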